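\documentclass{article}
\usepackage[a4paper, margin=1.4in]{geometry}
\usepackage{times}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Lone}{\mathscr{L}_1(\R)}
\newcommand{\Ltwo}{\mathscr{L}_2(\R)}
\newcommand{\Hr}{\mathscr{H}_r(\R)}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\dif}{\,\mathrm{d}}
\newcommand{\intR}{\int_{-\infty}^\infty}

\title{\Large\textbf{Orthonormal Expansions for Translation-Invariant Kernels:\\ A Short Proof}}
\author{Claude}
\date{Autonomous unpublished manuscript}

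\begin{document}
\maketitle

\begin{abstract}
\noindent
We give a short, self-contained proof of the theorem of Tronarp and Karvonen that turns orthonormal bases of $\Ltwo$ into orthonormal expansions of a translation-invariant kernel.
Convolution with a square-root of the kernel is identified as the adjoint of an isometry, so that no description of the reproducing kernel Hilbert space is needed.
The proof shows that (i) the expansion always holds and (ii) its terms form an orthonormal basis exactly when the Fourier transform of the kernel is positive almost everywhere.
\end{abstract}

\section{Introduction}

Let $r(t,u) = \Phi(t-u)$ be a real, symmetric and positive-semidefinite kernel on $\R$, and write $r_t = r(\cdot,t)$.
Its \emph{reproducing kernel Hilbert space} (RKHS) is the Hilbert space $\Hr$ of functions $g \colon \R \to \C$ that contains every $r_t$ and satisfies
\begin{equation} \label{eq:reproducing}
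  \langle r_t, g \rangle_r = g(t) \quad \text{ for all } \quad t \in \R \text{ and } g \in \Hr.
\end{equation}
Tronarp and Karvonen~\cite[Theorem~1.1]{TK} construct orthonormal bases of $\Hr$ by convolving orthonormal bases of $\Ltwo$ with a square-root of the kernel, and in this way expand the half-integer Mat\'ern, Cauchy and Gaussian kernels.
Their proof reduces the theorem to the Fourier characterisation of $\Hr$~\cite{KW,Wendland}, which carries most of the work.
In this note we prove the theorem using nothing about $\Hr$ other than its definition~\eqref{eq:reproducing}.
Section~\ref{sec:earlier} compares the argument with earlier ones and credits its ingredients.

The statement needs one correction.
In~\cite{TK} the basis property is asserted for every positive-definite kernel with continuous and integrable $\Phi$, and the proof starts by inferring that the Fourier transform $\hat{\Phi}$ is positive everywhere.
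This does not follow, even from strict positive-definiteness, and the basis property can in fact fail (Example~\ref{ex:fejer}).
We keep the hypotheses of~\cite{TK} and prove each conclusion in every case in which it is true.
The three families of kernels treated in~\cite{TK} have $\hat{\Phi} > 0$ and are not affected.

\subsection{Orthonormal bases from an adjoint}

We use the conventions of~\cite{TK}.
Thus $z^*$ is the conjugate of $z \in \C$, inner products are conjugate-linear in the first argument, and
\begin{equation*}
  \hat{f}(\omega) = \intR f(t) e^{-i\omega t} \dif t
\end{equation*}
is the Fourier transform of an integrable or square-integrable function.
Inner products and norms without a subscript are those of $\Ltwo$.
From Fourier analysis we need only the basic facts: a function is determined almost everywhere by its transform; $f \mapsto \hat{f}/\sqrt{2\pi}$ is unitary on $\Ltwo$ (Plancherel's theorem); and the inversion formula holds at every point if $f$ is continuous and $f, \hat{f} \in \Lone$.

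\begin{theorem}[Expansion and basis property] \label{thm:main}
Let $r(t,u) = \Phi(t-u)$ be symmetric and positive-semidefinite, with $\Phi \in C(\R) \cap \Lone$.
Given a function $h$ with $|\hat{h}| = \hat{\Phi}^{1/2}$ and an orthonormal basis $\{\varphi_m\}_{m \in I}$ of $\Ltwo$, set
\begin{equation*}
  \psi_m(t) = \intR h(t-\tau) \varphi_m(\tau) \dif\tau \quad \text{ for } \quad m \in I.
\end{equation*}
\begin{enumerate}
\item[\textup{(i)}] These functions satisfy $\hat{\psi}_m = \hat{h} \hat{\varphi}_m$ and
\begin{equation} \label{eq:expansion}
  r(t,u) = \sum_{m \in I} \psi_m^*(t) \psi_m(u) \quad \text{ for all } \quad t, u \in \R.
\end{equation}
\item[\textup{(ii)}] They form an orthonormal basis of $\Hr$ if and only if $\hat{\Phi} > 0$ almost everywhere.
\end{enumerate}
\end{theorem}

\begin{proof}
We first check that $h \in \Ltwo$, so that $\psi_m$ is defined at every point.
Since $\Phi(t) = \langle r_t, r_0 \rangle_r \leq \Phi(0)$ by the Cauchy--Schwarz inequality, Fubini's theorem gives
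\begin{equation} \label{eq:integrable}
  \frac{1}{2\pi} \intR \hat{\Phi}(\omega) e^{-\varepsilon \omega^2} \dif\omega
  = \intR \Phi(t) \frac{e^{-t^2/(4\varepsilon)}}{\sqrt{4\pi\varepsilon}} \dif t \leq \Phi(0)
\end{equation}
for $\varepsilon > 0$.
By monotone convergence $|\hat{h}|^2 = \hat{\Phi}$ is integrable, and so $h \in \Ltwo$.

(i) The function $h_t(\tau) = h^*(t-\tau)$ has Fourier transform $\hat{h}^*(\omega) e^{-i\omega t}$.
Hence, by Plancherel's theorem,
\begin{equation} \label{eq:convolution}
  \langle h_t, f \rangle = \frac{1}{2\pi} \intR \hat{h}(\omega) \hat{f}(\omega) e^{i\omega t} \dif\omega \quad \text{ for all } \quad f \in \Ltwo.
\end{equation}
As $\hat{h}$ is bounded, this says that $t \mapsto \langle h_t, f \rangle$ is the square-integrable function with Fourier transform $\hat{h}\hat{f}$.
In particular, $\psi_m(t) = \langle h_t, \varphi_m \rangle$ has transform $\hat{h}\hat{\varphi}_m$.
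For $f = h_u$ the right-hand side of~\eqref{eq:convolution} is the inversion formula for $\Phi(t-u)$, so that
\begin{equation} \label{eq:gram}
  \langle h_t, h_u \rangle = r(t,u) = \langle r_t, r_u \rangle_r.
\end{equation}
The expansion~\eqref{eq:expansion} is now Parseval's identity $\langle h_u, h_t \rangle = \sum_{m} \langle \varphi_m, h_t \rangle \langle h_u, \varphi_m \rangle$.

(ii) By~\eqref{eq:gram}, finite sums $\sum_j c_j r_{t_j}$ and $\sum_j c_j h_{t_j}$ have equal norms.
The former are dense in $\Hr$, because a function orthogonal to every $r_t$ vanishes by~\eqref{eq:reproducing}.
So $r_t \mapsto h_t$ extends to a linear isometry $\cV \colon \Hr \to \Ltwo$.
Its adjoint $\cH \colon \Ltwo \to \Hr$ satisfies $\cH\cV = \mathrm{Id}$ and
\begin{equation} \label{eq:adjoint}
  (\cH f)(t) = \langle r_t, \cH f \rangle_r = \langle \cV r_t, f \rangle = \langle h_t, f \rangle.
\end{equation}
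Thus $\cH\varphi_m = \psi_m$ and $\widehat{\cH f} = \hat{h}\hat{f}$.
The latter shows that $\cH$ is injective exactly when $\hat{h} \neq 0$, that is $\hat{\Phi} > 0$, almost everywhere.
If $\cH$ is injective, it is the inverse of the isometry $\cV$, hence unitary, and $\{\psi_m\}_{m \in I}$ is an orthonormal basis.
Conversely, if the $\cH\varphi_m$ are orthonormal, then $\cH$ preserves norms and is injective.
\end{proof}

\begin{remark}
The hypothesis on $h$ presupposes that $\hat{\Phi} \geq 0$, but this is no restriction.
For $T > 0$ the left-hand side of
\begin{equation*}
  \frac{1}{T} \int_0^T \!\! \int_0^T \Phi(t-u) e^{-i\omega(t-u)} \dif t \dif u
  = \int_{-T}^T \Big( 1 - \frac{|s|}{T} \Big) \Phi(s) e^{-i\omega s} \dif s
\end{equation*}
is a limit of non-negative Riemann sums, and the right-hand side tends to $\hat{\Phi}(\omega)$ as $T \to \infty$.
Then~\eqref{eq:integrable} gives $\hat{\Phi}^{1/2} \in \Ltwo$, so an admissible $h$ always exists.
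\end{remark}

\subsection{On earlier proofs} \label{sec:earlier}

The proof in~\cite{TK} is the only one written for this theorem that we know of.
It defines $\cH$ as a convolution and must then show that $\cH$ maps into $\Hr$, preserves inner products, and is onto.
All three facts are drawn from the characterisation~\cite[Theorem~10.12]{Wendland} of $\Hr$ as the space of continuous $g \in \Ltwo$ for which
\begin{equation} \label{eq:characterisation}
  \|g\|_r^2 = \frac{1}{2\pi} \intR \frac{|\hat{g}(\omega)|^2}{\hat{\Phi}(\omega)} \dif\omega < \infty.
\end{equation}
The usual proof of that characterisation already contains a counterpart of each of our steps.
It needs the integrability of $\hat{\Phi}$, Fourier inversion, and the density argument by which a kernel determines its RKHS.
Beyond these, the route through~\eqref{eq:characterisation} requires one to (a) construct the weighted space and prove that it is complete, (b) compute $\langle \cH f, \cH g \rangle_r$, (c) invert $\cH$ by dividing by $\hat{h}$, and (d) invoke the expansion theorem for orthonormal bases of an RKHS~\cite[Theorem~2.4]{PR}.

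None of (a)--(d) occurs above.
Because $\cH$ is defined as the adjoint of an isometry, it maps into and onto $\Hr$ from the outset, and the single line~\eqref{eq:adjoint} identifies it with the convolution.
Nothing is divided by $\hat{\Phi}$, which is why zeros of $\hat{\Phi}$ need no separate treatment.
For $\hat{\Phi} > 0$ the characterisation~\eqref{eq:characterisation} becomes a corollary, obtained by writing $g = \cH f$.

Another route is through the general theorem on feature maps, by which $f \mapsto (t \mapsto \langle h_t, f \rangle)$ is a partial isometry onto the RKHS of the kernel $\langle h_t, h_u \rangle$; see~\cite{Saitoh}, \cite[Theorem~4.21]{SC} and~\cite[Proposition~1]{CDTU}.
This route still needs~\eqref{eq:integrable}--\eqref{eq:gram} and the injectivity criterion.
In addition, the textbook proof of the general theorem equips the range with a quotient norm, verifies that the result is a Hilbert space with the right reproducing kernel, and appeals to uniqueness of the RKHS.
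Taking the adjoint proves the case we need without any auxiliary space.

The individual devices are classical and we claim none of them.
Matching two families that have the same inner products is the congruence argument of Parzen~\cite{Parzen}, which operator theorists call a lurking isometry~\cite{AMY}.
The Parseval computation in~(i) appears, for real functions and with no statement about the RKHS, in~\cite[Section~4.1]{VS}.
The injectivity criterion amounts to Wiener's theorem on the span of translates in $\Ltwo$~\cite{Wiener}, and both~\eqref{eq:integrable} and the averaging in the remark are familiar from proofs of Bochner's theorem.
What this note adds is their arrangement into a direct proof of the whole theorem, together with the exact range of its validity.

\section{Expansions of kernels with spectral zeros}

This section is not needed for the proof of Theorem~\ref{thm:main}.
It shows what remains of the basis property when $\hat{\Phi}$ has zeros, and that the condition in~(ii) is not automatic.
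That kernel expansions correspond to Parseval frames in general is well known; see~\cite{LP} and~\cite[Example~4]{CDTU}.

\begin{proposition}[Frame property and norms] \label{prop:frame}
In the setting of Theorem~\ref{thm:main}, let $S = \{\omega \in \R : \hat{\Phi}(\omega) > 0\}$.
Then, for all $g \in \Hr$ and $n \in I$,
\begin{equation*}
  g = \sum_{m \in I} \langle \psi_m, g \rangle_r \, \psi_m
  \quad \text{ and } \quad
  \|\psi_n\|_r^2 = \frac{1}{2\pi} \int_S |\hat{\varphi}_n(\omega)|^2 \dif\omega.
\end{equation*}
\end{proposition}

\begin{proof}
For the first identity, apply $\cH$ to $\cV g = \sum_m \langle \varphi_m, \cV g \rangle \varphi_m$ and use $\langle \varphi_m, \cV g \rangle = \langle \psi_m, g \rangle_r$.
Since $\cV$ is an isometry, $\cV\cH$ is the orthogonal projection onto its range $(\ker \cH)^\perp$.
Now $\ker\cH$ consists of the $f$ with $\hat{f} = 0$ almost everywhere on $S$, so this projection multiplies Fourier transforms by the indicator function of $S$.
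The second identity follows from $\|\psi_n\|_r = \|\cV\cH\varphi_n\|$.
\end{proof}

\begin{example}[Fej\'er kernel] \label{ex:fejer}
Consider the continuous and integrable function
\begin{equation*}
  \Phi(t) = \frac{1 - \cos t}{\pi t^2} \quad \text{ with } \quad \hat{\Phi}(\omega) = \max\{1 - |\omega|, 0\}.
\end{equation*}
For distinct $t_1, \ldots, t_n \in \R$ and non-zero $c \in \C^n$ we have
\begin{equation*}
  \sum_{j,k=1}^n c_j^* c_k \Phi(t_j - t_k)
  = \frac{1}{2\pi} \int_{-1}^1 (1 - |\omega|) \bigg| \sum_{k=1}^n c_k e^{-i\omega t_k} \bigg|^2 \dif\omega > 0,
\end{equation*}
because the exponential sum is a non-zero entire function of $\omega$.
The kernel is therefore strictly positive-definite and meets every hypothesis of~\cite[Theorem~1.1]{TK}.
Take the Laguerre basis of $\Ltwo$ used there, given by $\hat{\varphi}_m(\omega) = \sqrt{2}\,(i\omega-1)^m/(i\omega+1)^{m+1}$ for $m \in \Z$.
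For every admissible $h$, Proposition~\ref{prop:frame} yields
\begin{equation*}
  \|\psi_m\|_r^2 = \frac{1}{2\pi} \int_{-1}^1 \frac{2}{1+\omega^2} \dif\omega = \frac{1}{2} \quad \text{ for all } \quad m \in \Z.
\end{equation*}
The expansion~\eqref{eq:expansion} holds, yet no $\psi_m$ has unit norm.
\end{example}

\begin{example}[Triangular kernel]
For $\Phi(t) = \max\{1 - |t|, 0\}$ the transform $\hat{\Phi}(\omega) = 4\omega^{-2}\sin^2(\omega/2)$ vanishes only at the non-zero multiples of $2\pi$, and $h$ can be taken to be the indicator function of $[0,1]$.
By Theorem~\ref{thm:main}, the moving averages $\psi_m(t) = \int_{t-1}^t \varphi_m(\tau) \dif\tau$ of any orthonormal basis of $\Ltwo$ form an orthonormal basis of $\Hr$.
\end{example}

\section{Conclusion}

The construction of Tronarp and Karvonen rests on one identity, $\langle h_t, h_u \rangle = \langle r_t, r_u \rangle_r$.
Expanding its left-hand side in an orthonormal basis gives the kernel expansion.
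Reading it as an isometry and taking the adjoint gives the basis property, which holds precisely when the zeros of $\hat{\Phi}$ form a null set.

\begin{thebibliography}{99}
\small

\bibitem{AMY}
J.~Agler, J.~E. McCarthy and N.~J. Young.
\emph{Operator Analysis: Hilbert Space Methods in Complex Analysis}.
Cambridge University Press, 2020.

\bibitem{CDTU}
C.~Carmeli, E.~De~Vito, A.~Toigo and V.~Umanit\`a.
Vector valued reproducing kernel Hilbert spaces and universality.
\emph{Analysis and Applications}, 8(1):19--61, 2010.
Numbering as in arXiv:0807.1659.

\bibitem{KW}
G.~S. Kimeldorf and G.~Wahba.
A correspondence between Bayesian estimation on stochastic processes and smoothing by splines.
\emph{Annals of Mathematical Statistics}, 41(2):495--502, 1970.

\bibitem{LP}
H.~Luschgy and G.~Pag\`es.
Expansions for Gaussian processes and Parseval frames.
arXiv:0902.2563, 2009.

\bibitem{Parzen}
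E.~Parzen.
An approach to time series analysis.
\emph{Annals of Mathematical Statistics}, 32(4):951--989, 1961.

\bibitem{PR}
V.~I. Paulsen and M.~Raghupathi.
\emph{An Introduction to the Theory of Reproducing Kernel Hilbert Spaces}.
Cambridge University Press, 2016.

\bibitem{Saitoh}
S.~Saitoh.
Fundamental theorems in linear transforms.
\emph{RIMS K\^oky\^uroku}, 890:1--18, 1994.

\bibitem{SC}
I.~Steinwart and A.~Christmann.
\emph{Support Vector Machines}.
Springer, 2008.

\bibitem{TK}
F.~Tronarp and T.~Karvonen.
Orthonormal expansions for translation-invariant kernels.
arXiv:2206.08648, 2022.

\bibitem{VS}
A.~Vandenberg-Rodes and B.~Shahbaba.
Dependent Mat\'ern processes for multivariate time series.
arXiv:1502.03466, 2015.

\bibitem{Wendland}
H.~Wendland.
\emph{Scattered Data Approximation}.
Cambridge University Press, 2005.

\bibitem{Wiener}
N.~Wiener.
Tauberian theorems.
\emph{Annals of Mathematics}, 33(1):1--100, 1932.

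\end{thebibliography}

\end{document}
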